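# Recommendation Subgraphs with Traffic Targets: $K$ Extra Links per Page Leave a Shortfall of $O(1/K)$

Claude

*Autonomous unpublished manuscript*

## Abstract

A website can show only $c$ recommendations on each popular page. It would like these links to bring as many little-visited pages as possible up to a target amount of traffic. Antikacioglu, Ravi and Sridhar introduced the case in which all links carry equal traffic, and proposed arbitrary link traffic as a direction for further study. That version contains the Santa Claus problem, for which no subpolynomial approximation is known in polynomial time.

We show that a few extra links remove the difficulty. Let $\mathrm{OPT}$ be the largest number of pages that can reach their targets with $c$ links per page. For every $K\ge1$, a deterministic polynomial-time algorithm uses at most $c+K$ links per page and brings at least $\mathrm{OPT}$ pages to a $K/(K+C)$ fraction of their targets. The constant $C$ does not depend on $c$, the size of the site or the traffic values. Unless $\mathrm P=\mathrm{NP}$, a shortfall of order $1/K$ is unavoidable whenever $c$ is at least a large constant times $K^2$.

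With equal traffic and a target of $a$ links, we give $\mathrm{OPT}$ pages $\lfloor(1-O(1/\sqrt c))a\rfloor$ links each, using no extra links. For the worst choice of $a$, the order $1/\sqrt c$ is also optimal unless $\mathrm P=\mathrm{NP}$.

Our main tool extends the discrepancy algorithm of Guo, Fang and Lu to constraints that average over many rows. The constants are large, and we make no claim of practical efficiency.

## 1 Introduction

### 1.1 Recommendations and Discovery

Most visits to a large website go to a small share of its pages. The other pages are found mainly through recommendations placed on the popular ones. Antikacioglu, Ravi and Sridhar [1] modeled the choice of these links as the $(c,a)$-recommendation subgraph problem. Each popular page keeps $c$ of its candidate links, and a peripheral page is discovered if it receives $a$ links. They proved that simple algorithms do well on random candidate graphs, and that a greedy algorithm always discovers a $1/(a+1)$ fraction of the optimal number of pages.

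### 1.2 From Links to Traffic

The underlying aim in [1] is to secure a baseline number of visits for each page. In-degree is a proxy for this, since one link may bring far more visitors than another. The closing section of [1] therefore proposes giving each candidate link a traffic value and counting the pages whose incoming traffic reaches a threshold.

We study this problem on arbitrary graphs with arbitrary traffic values. We insist on serving as many pages as the optimum does, and ask how close to its target each of them can be brought.

### 1.3 The Value of an Extra Link

If the link budget is rigid, the outlook is poor. When $c=1$ and all pages can be served, the question is the Santa Claus problem. Under a variant of the Exponential Time Hypothesis, that problem has no polynomial-time polylogarithmic approximation [2].

A display budget is seldom that rigid, since a panel of twenty recommendations can usually hold twenty-one. Standard rounding methods can use such room, but they need a number of extra links that grows with the site or with the number of links a page requires. We show that a fixed number suffices for any fixed accuracy, however large the site and the budget are.

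### 1.4 Our Contributions

In each result, $\mathrm{OPT}$ refers to the original budgets and the full targets.

1. **An algorithm for every $K\ge1$.** With $K$ extra links per page, at least $\mathrm{OPT}$ pages receive a $K/(K+C)$ fraction of their targets, for an absolute constant $C$ (Theorem 6).
2. **A matching lower bound.** For a sufficiently large constant $C'$ and every $c\ge C'K^2$, it is NP-hard to exceed the fraction $1-1/(C'K)$ (Theorem 9).
3. **A second bound for small budgets.** For $\varepsilon\le1/2$, a $1-\varepsilon$ fraction needs only $O(\sqrt{c\log(1/\varepsilon)}+\log(1/\varepsilon))$ extra links (Theorem 4).
4. **The original problem.** With equal traffic and no extra links, $\mathrm{OPT}$ pages can each be given $\lfloor(1-O(1/\sqrt c))a\rfloor$ links. For the worst $a$, the order $1/\sqrt c$ is NP-hard to improve (Theorems 7 and 9).

## 2 Related Work

Bansal and Sviridenko [3] introduced the configuration LP for the Santa Claus problem and showed that its integrality gap is polynomially large. Chakrabarty, Chuzhoy and Khanna [4] gave an $n^\varepsilon$-approximation in time $n^{O(1/\varepsilon)}$. Golovin [5] relaxed the number of agents served, giving a $1-1/k$ fraction of them a $1/k$ fraction of the optimum. We keep that number and relax the supply additively.

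The closest rounding results choose one configuration for each agent and let the agent keep part of it. Feige [6] obtained a constant fraction for uniform configurations. Bamas, Garg and Rohwedder [7] allowed each configuration its own small weights and obtained a fraction $\Omega(1/\log\log n)$. A recent preprint [8] obtains a constant fraction in this setting, giving each contested resource to the configuration that values it most. We also favor those who value a resource more. Our constant-factor result for one extra link is close to what [3] and [8] yield together, and we include it to complete the range of $K$. The main new point is a fraction that tends to 1, at the optimal rate, with an additive violation independent of the supply.

With equal traffic and $c=1$, maximizing the number of discovered pages contains $a$-set packing. This is hard to approximate within $\Omega(a)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [9]. Relaxing the in-degree instead gives an integral form of the maximin support problem, for which Cevallos and Stewart [10] prove a factor of 2.

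Our methods come from discrepancy theory. We use the linear algebra of Beck and Fiala [11], repeated halving as in Lovász, Spencer and Vesztergombi [12], and the sorting argument of Shmoys and Tardos [13]. Section 4.1 builds directly on the algorithm of Guo, Fang and Lu for the Komlós problem [14], as presented by Bansal [15]. From it we take the weighted Gram matrix that counts dangerous constraints, the blocking of its top eigenspace, and the dimension count. Their constraints are linear. Ours are sums of exponentials of many linear forms, so the influence of a variable on a constraint changes as the algorithm runs.

## 3 Our Model

### 3.1 The Traffic Recommendation Subgraph Problem

The input is a bipartite graph $G=(L,R,E)$ with $l=|L|$ and $r=|R|$. Each $u\in L$ has an integer budget $c_u\ge1$, each edge $uv$ has rational traffic $w_{uv}\ge0$, and each $v\in R$ has a positive target. The *traffic* of $v$ in a subgraph $H$ is the sum of $w_{uv}$ over its edges in $H$.

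We write $\mathrm{OPT}$ for the largest number of pages in $R$ that reach their targets in a subgraph with $\deg_H(u)\le c_u$ for all $u\in L$. Unit traffic, budgets $c$ and targets $a$ give the $(c,a)$-problem. Except when discussing that case, we scale all targets to 1.

### 3.2 Requirements

A subgraph *uses $K$ extra links* if $\deg_H(u)\le c_u+K$ for all $u\in L$. It *attains the fraction $\beta$* if at least $\mathrm{OPT}$ pages each receive at least $\beta$ times their target.

The guarantee must hold for each served page, so a small average loss is not enough. It must also be independent of the size of the graph, which rules out a union bound over pages. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ below are absolute.

### 3.3 Outline of the Solution

- **Signing** chooses between paired alternatives. Some pages in $L$ may be overloaded, but each alternative sees little overload on average.
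- **Halving** removes the overload at a page $u$ by trimming alternatives that value $u$ less than those that caused it. Repeating this leaves one alternative for each page in $R$.
- **Linking** obtains the alternatives from a linear program and turns the result into a subgraph.

The table compares our bounds with standard roundings of the same linear program.

| Method | Extra links | Fraction attained |
|---|---|---|
| Independent rounding [16] | $O(\sqrt{c\log(l+r)}+\log(l+r))$ | $1-\varepsilon$ |
| Beck–Fiala rounding [11] | $O(\text{most links needed by one page})$ | $1-\varepsilon$ |
| Theorem 4(a) | $O(1/\varepsilon)$ | $1-\varepsilon$ |
| Theorem 4(b) | $O(\sqrt{c\log(1/\varepsilon)}+\log(1/\varepsilon))$ | $1-\varepsilon$ |

## 4 Algorithms for Traffic Recommendation Subgraphs

### 4.1 The Signing Algorithm

Fix $\theta=1/2000$. The input consists of rows $A_i\in[-1,1]^n$ with $\|A_i\|_1\le B_i$, rates $\mu_i\in(0,1]$, and a set of constraints indexed by $b$. Constraint $b$ gives row $i$ a weight $\omega_{bi}\ge0$. We assume

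$$\sum_i\omega_{bi}(1+\mu_i^2B_i)\le1\ \text{ for all }b,\qquad \sum_{b,i}\omega_{bi}\mu_i^2|A_{ij}|\le1\ \text{ for all }j.\tag{1}$$

We are also given a matrix $D$ with $n$ columns, each of $\ell_1$ norm at most $h$.

> **Algorithm 1: Signing.** Let $\delta$ be a small inverse polynomial in $n$.
> 1. Set $x=0$ and $J=\{1,\dots,n\}$.
> 2. While $|J|\ge3$, find the unit vector $\xi\in\mathbb R^J$ described below, add $\delta\xi$ to $x$, and remove from $J$ every $j$ with $|x_j|>1-\delta$.
> 3. Round each coordinate of $x$ to a nearest sign.

**Theorem 1.** *Under (1), Algorithm 1 runs in deterministic polynomial time and returns $x\in\{-1,1\}^n$ such that $\|Dx\|_\infty\le21h$ and, for every $b$,*

$$\sum_i\omega_{bi}\exp\!\big(\theta(\mu_i\langle A_i,x\rangle-\mu_i^2B_i)\big)\le81.$$

*Proof.* Write $N=|J|$. Call row $i$ *active* while $\sum_{j\in J}|A_{ij}|\ge1/\theta$. For an active row, define

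$$f_i=\theta\Big(\mu_i\langle A_i,x\rangle-\mu_i^2\sum_{j=1}^n|A_{ij}|x_j^2\Big),\qquad \Phi_i=e^{f_i},\qquad e_i=\sum_{j\in J}|A_{ij}|(2-x_j^2).$$

When a row becomes inactive, $f_i$ and $\Phi_i$ keep their last values. A row that is inactive from the start has $\Phi_i=1$. For each constraint $b$ and each $j\in J$, put

$$s_b=4-\sum_i\omega_{bi}\Phi_i,\qquad p_{bj}=\sum_{i\text{ active}}\omega_{bi}\mu_i^2\Phi_i|A_{ij}|,\qquad q_b=\sum_{i\text{ active}}\omega_{bi}\mu_i^2\Phi_ie_i.$$

Thus $s_b$ is the slack of $b$, and $p_{bj}$ measures the influence of coordinate $j$ on it. The definitions give

$$\|p_b\|_1\le q_b\le2\|p_b\|_1,\qquad p_{bj}\le\theta\|p_b\|_1.\tag{2}$$

**The invariant.** Define

$$W=40\sum_b\frac{q_b}{s_b^6}\,p_bp_b^{\top},\qquad \Psi=\mathbf 1^{\top}(I-W)^{-1}\mathbf 1.$$

The matrix $W$ is positive semidefinite and entrywise nonnegative. We maintain

$$s_b>0\text{ for all }b,\qquad \|W\|<1,\qquad \Psi\le3n.\tag{3}$$

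Initially, (1) gives $s_b\ge3$, $\|p_b\|_1\le1$ and $\sum_bp_{bj}\le1$. The row sums of $W$ are then at most $80/3^6<1/2$, so (3) holds with $\Psi\le2n$.

Removing coordinates from $J$ and deactivating rows leaves every $s_b$ unchanged, and only deletes or decreases entries of $W$. Since $\Psi=\sum_{m\ge0}\mathbf 1^\top W^m\mathbf 1$, these operations preserve (3).

Call $b$ *dangerous* if $q_b\ge s_b^2$. By (2) and (3),

$$10\sum_b\frac{q_b^3}{s_b^6}\le\mathbf 1^\top W\mathbf 1\le N,\qquad \operatorname{tr}W\le\theta\,\mathbf 1^\top W\mathbf 1\le\theta N.\tag{4}$$

So at most $N/10$ constraints are dangerous, and at most $2\theta N$ eigenvalues of $W$ exceed $1/2$.

**Choosing the direction.** Primes denote derivatives along $\xi$, with $J$ held fixed. Let $\zeta=(I-W)^{-1}\mathbf 1$. Then $\zeta\ge0$ and $W\zeta\le\zeta$ entrywise. We impose the following linear conditions on $\xi$.

1. $\langle x,\xi\rangle=0$ and $\Psi'=0$.
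2. $\xi$ is orthogonal to each row of $D$ whose $\ell_1$ norm on $J$ exceeds $10h$.
3. $s_b'=0$ for each dangerous $b$.
4. $W'\zeta$ is orthogonal to the eigenvectors of $W$ with eigenvalue above $1/2$.

There are at most $2+N/5+2\theta N$ conditions. We show that at most $N/10$ more ensure $\Psi''\le0$.

By condition 4,

$$\Psi''=\zeta^\top W''\zeta+2(W'\zeta)^\top(I-W)^{-1}(W'\zeta)\le\zeta^\top W''\zeta+4\|W'\zeta\|^2.$$

Expanding $q_b$ and both copies of $p_b$, write $W=\sum_\tau e^{F_\tau}P_\tau$. Here $\tau=(b,i_1,i_2,i_3)$ consists of a constraint and three active rows, $P_\tau$ is a nonnegative matrix that does not depend on $x$, and

$$F_\tau=f_{i_1}+f_{i_2}+f_{i_3}+\log e_{i_3}-6\log s_b.$$

Let $\gamma_\tau=e^{F_\tau}\zeta^\top P_\tau\zeta\ge0$. Cauchy–Schwarz in each coordinate, followed by $W\zeta\le\zeta$, gives

$$\|W'\zeta\|^2\le\sum_j(W\zeta)_j\sum_\tau(F_\tau')^2e^{F_\tau}(P_\tau\zeta)_j\le\sum_\tau\gamma_\tau(F_\tau')^2.$$

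Therefore $\Psi''\le\sum_\tau\gamma_\tau\big(F_\tau''+5(F_\tau')^2\big)$.

Put $G_i=f_i''+25(f_i')^2$, and note that $-s_b''\le\sum_{i\text{ active}}\omega_{bi}\Phi_iG_i$. Applying Cauchy–Schwarz to the five terms of $F_\tau'$, we obtain

$$\begin{aligned}F_\tau''+5(F_\tau')^2\le{}&G_{i_1}+G_{i_2}+G_{i_3}+\frac6{s_b}\sum_{i\text{ active}}\omega_{bi}\Phi_iG_i\\&+\Big[\frac{e_{i_3}''}{2e_{i_3}}+25\Big(\frac{e_{i_3}'}{e_{i_3}}\Big)^2\Big]+\Big[\frac{e_{i_3}''}{2e_{i_3}}+906\Big(\frac{s_b'}{s_b}\Big)^2\Big].\end{aligned}$$

For fixed $b,i_1,i_2$, the coefficient $\gamma_\tau$ is proportional to $\omega_{bi_3}\mu_{i_3}^2\Phi_{i_3}e_{i_3}$. Also $e_i''=-2\sum_j|A_{ij}|\xi_j^2$. So the weighted average of the last bracket over $i_3$ is

$$906\Big(\frac{s_b'}{s_b}\Big)^2-\sum_j\frac{p_{bj}}{q_b}\xi_j^2.\tag{5}$$

Constraints with $q_b=0$ contribute nothing. For dangerous $b$, condition 3 makes (5) nonpositive.

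Call a quadratic form *good* if it equals $\langle g,\xi\rangle^2-\sum_jd_j\xi_j^2$ with $g_j^2\le d_j/10$ for all $j$. Each remaining form is good:

- For $G_i$ we have $d_j=2\theta\mu_i^2|A_{ij}|$ and $|\partial_jf_i|\le3\theta\mu_i|A_{ij}|$. Hence $g_j^2\le113\theta d_j$.
- For the first bracket, with $i=i_3$, we have $d_j=|A_{ij}|/e_i$ and $|\partial_je_i|\le2|A_{ij}|$. Since $e_i\ge1/\theta$, we get $g_j^2\le100\theta d_j$.
- For (5), Cauchy–Schwarz and $\sum_i\omega_{bi}\Phi_i<4$ give $(\partial_js_b)^2\le36\theta^2p_{bj}$. If $b$ is not dangerous then $s_b^2>q_b$, so $g_j^2\le906\cdot36\,\theta^2d_j$.

Under conditions 1–4 we therefore have $\Psi''\le\xi^\top Q\xi-\sum_jd_j\xi_j^2$, for a positive semidefinite $Q$ and numbers $d_j\ge10Q_{jj}$.

If $d_j=0$, then row and column $j$ of $Q$ vanish. On the other coordinates, the matrix with entries $Q_{jk}/\sqrt{d_jd_k}$ has trace at most $N/10$, and so has at most $N/10$ eigenvalues above 1. Requiring $(\sqrt{d_j}\,\xi_j)_j$ to be orthogonal to their eigenvectors gives $\Psi''\le0$.

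In all we have at most $2+0.301N<N$ conditions, so a suitable unit vector $\xi$ exists.

**The step size.** Consider a point on the step at which all $s_b>0$, $\|W\|<1$ and $\Psi\le4n$. For an active row, the first three derivatives of $\Phi_i$ are at most $\mathrm{poly}(n)\mu_i\Phi_i$ in absolute value. By Cauchy–Schwarz and (4),

$$\sum_{i\text{ active}}\omega_{bi}\mu_i\Phi_i\le2\sqrt{q_b}\le2ns_b.$$

Hence the first three derivatives of each $\log s_b$, and so of each $F_\tau$, are bounded by $\mathrm{poly}(n)$. The derivatives of $W$ are then bounded entrywise by $\mathrm{poly}(n)W$. Since $\|(I-W)^{-1}\|\le\Psi$, the first three derivatives of $\Psi$ are bounded by a fixed polynomial $P(n)\ge n$.

Take $\delta=1/(2P(n))$. By these bounds and continuity, no $s_b$ reaches 0 during a step, $\Psi$ stays below $4n$, and $\|W\|\le1-1/(4n)$. Taylor's theorem shows that the step raises $\Psi$ by at most $P(n)\delta^3$.

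Each step raises $\|x\|^2$ by $\delta^2$, so there are at most $n/\delta^2$ steps. Thus $\Psi\le2n+nP(n)\delta\le3n$ throughout, which proves (3).

**The output.** When the loop ends, all rows are inactive. After row $i$ becomes inactive, $\langle A_i,x\rangle$ changes by at most $2/\theta+n\delta$, including the final rounding. So the exponential in the theorem is at most $e^3\Phi_i$, and $s_b>0$ bounds the sum by $4e^3<81$.

A row of $D$ has inner product 0 with $x$ until its $\ell_1$ norm on $J$ is at most $10h$. Afterwards the inner product changes by at most $20h+n\delta h\le21h$.

We have described exact arithmetic. Each nonzero $\Phi_i$, $s_b$ and $q_b$ has a polynomially bounded logarithm. Moreover, the threshold tests and linear conditions tolerate exponentially small errors, because the estimates above have slack. Polynomially many bits of precision therefore suffice. ∎

### 4.2 The Halving Algorithm

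A *bundle* $b$ has an amount $z_{bu}\in[0,1]$ and a weight $w_{bu}\ge0$ for each $u\in L$. Its *value* $\sum_uw_{bu}z_{bu}$ is at most 1. It also holds a set of at most $h$ *tokens* from a separate ground set. We may *trim* a bundle by decreasing its amounts, but it keeps its tokens.

Suppose the bundles are arranged in pairs $(j^+,j^-)$. We wish to keep one bundle of each pair and roughly halve each total amount $m_u=\sum_bz_{bu}$.

> **Algorithm 2: Halving.**
> 1. For each $u$, lay out the bundles on $[0,m_u)$ in increasing order of $w_{bu}$, with $b$ occupying length $z_{bu}$.
> 2. Starting at 0, cut this line into blocks of Fibonacci lengths $B_0=B_1=1$ and $B_t=B_{t-1}+B_{t-2}$. The last block may be partly empty.
> 3. For each nonempty block $i=(u,t)$, let $A_{ij}$ be the length of $j^+$ in it minus the length of $j^-$ in it.
> 4. Find signs $x$ by Algorithm 1. Keep $j^+$ if $x_j=1$, and $j^-$ otherwise.
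> 5. Compute an overload $\lambda_{u,t}\in[0,1]$ for each block. Multiply the amounts lying in block $(u,t)$ by $(1-\lambda_{u,t+1})(1-\lambda_{u,t+2})$.

The proof specifies the rates, the weights $\omega$ and the overloads. The overload of a block is paid for by the two blocks below it, whose bundles value $u$ no more than its own do. This limits the total harm that one pair can cause.

**Theorem 2.** *Let $0<\eta\le1$. In polynomial time we can keep one bundle of each pair and trim $O(\eta)$ value from each kept bundle, so that the number of holders of each token is within $21h$ of half its original number. We can also ensure either of the following.*

*(a) The remaining amount of each $u$ is at most $m_u/2+O(1/\eta)$.*

*(b) If all amounts are 0 or 1, they stay so, and the remaining amount of each $u$ is at most $m_u/2+O(\sqrt{m_u\log(2/\eta)})$.*

*Proof.* Write $B_i$ for the length of block $i$, and let $X_i=\langle A_i,x\rangle$. Note that $X_i\le\|A_i\|_1\le B_i$. We will choose allowances $\sigma_i\ge0$ and overloads $\lambda_i\in[0,1]$ with

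$$X_i\le\sigma_i+\lambda_iB_i.\tag{6}$$

Some blocks, including the first two of each $u$, are *exempt*. They have $\sigma_i=B_i$ and $\lambda_i=0$, and are not passed to Algorithm 1. Empty blocks have $\sigma_i=\lambda_i=0$.

**The remaining amount.** Fix $u$ and index its blocks by $t$. Put

$$\Lambda_t=1-(1-\lambda_{t+1})(1-\lambda_{t+2}),\qquad o_t=\lambda_t(1-\Lambda_t).$$

Then $o_{t+1}+o_{t+2}\le\lambda_{t+1}(1-\lambda_{t+2})+\lambda_{t+2}=\Lambda_t$. Since $o_0=o_1=0$, the Fibonacci recurrence gives

$$\sum_to_tB_t=\sum_t(o_{t+1}+o_{t+2})B_t\le\sum_t\Lambda_tB_t.$$

Let $\ell_t$ be the occupied length of block $t$. If $\Lambda_t>0$ then $\ell_t=B_t$. By (6), the amount remaining in the block is

$$\tfrac12(\ell_t+X_t)(1-\Lambda_t)\le\tfrac12(\ell_t+\sigma_t+o_tB_t-\Lambda_tB_t).$$

Summing over $t$, the remaining amount of $u$ is at most

$$\tfrac12m_u+\tfrac12\sum_t\sigma_{u,t}.\tag{7}$$

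**The lost value.** For a nonexempt block $i=(u,t)$, let $g_{bi}$ be $w_{bu}$ times the length of $b$ in blocks $t-1$ and $t-2$. Then $\sum_ig_{bi}\le2$, and a kept bundle $b$ loses value at most $\sum_ig_{bi}\lambda_i$.

Let $\pi_i$ be the weight of the bundle at the left endpoint of block $i$. Bundles in the two blocks below have weight at most $\pi_i$, so $\sum_bg_{bi}\le\pi_iB_i$. Bundles in block $i$ have weight at least $\pi_i$, so $\sum_i\pi_i|A_{ij}|$ is at most the combined value of $j^+$ and $j^-$. Consequently

$$\sum_{b,i}g_{bi}|A_{ij}|/B_i\le2\quad\text{for every }j.$$

Given any numbers $\rho_i\in[1,B_i]$, set $\mu_i=\sqrt{\rho_i/B_i}$ and $\omega_{bi}=g_{bi}/(2+2\rho_i)$. The bounds just proved imply (1).

Give $D$ one row for each token. Its $j$th entry is the indicator that $j^+$ holds the token minus the indicator that $j^-$ does. The columns have $\ell_1$ norm at most $2h$, so Theorem 1 gives the claim about tokens. Writing $Y_i=\exp(\theta(\mu_iX_i-\rho_i))$, it also gives

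$$\sum_ig_{bi}\frac{Y_i}{1+\rho_i}\le162\quad\text{for every }b.$$

It remains to choose the parameters so that $\lambda_i=O(\eta)\,Y_i/(1+\rho_i)$ and (7) is small. We omit the index $i$.

**Parameters for (a).** Exempt the blocks with $B\le1/\eta$. For the others, let $\lambda=\max(X-\sigma,0)/B$. This satisfies (6), and

$$\lambda\le\frac{e^{\theta\mu(X-\sigma)}}{\theta\mu B}=\frac{e^{\theta(\rho-\mu\sigma)}}{\theta\sqrt{\rho B}}\,Y.$$

If $B\ge\eta^{-2}$, take $\rho=1$ and $\sigma=0$. Then $\lambda=O(\eta)Y$.

If $\eta^{-1}<B<\eta^{-2}$, take $\rho=1/(\eta\sqrt B)$ and $\sigma=2\sqrt{\rho B}=2B^{1/4}\eta^{-1/2}$. Then

$$\lambda\le\theta^{-1}\eta\sqrt\rho\,e^{-\theta\rho}\,Y=O(\eta)\,Y/(1+\rho).$$

Block lengths grow geometrically, so the allowances of each $u$ sum to $O(1/\eta)$.

**Parameters for (b).** Take $\rho=(2/\theta)\ln(2/\eta)$ and exempt the blocks with $B\le\rho$. For the others, let $\sigma=2\sqrt{\rho B}$, and let $\lambda$ be the indicator of $X>\sigma$. Then (6) holds, and

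$$\lambda\le e^{-\theta\rho}Y=O(\eta)\,Y/(1+\rho).$$

Block boundaries are integers, so the amounts remain 0 or 1. Every nonempty block has $B\le m_u$, so the allowances sum to $O(\sqrt{\rho m_u})$. ∎

Now suppose the bundles form groups of $M$ each, where $M$ is a power of two. The *load* $\ell_u$ of $u$ is its total amount divided by $M$. The load of a token is its number of holders divided by $M$.

**Theorem 3.** *Let $0<\varepsilon\le1/2$. In polynomial time we can choose one bundle from each group and trim value at most $\varepsilon$ from each, so that the number of chosen holders of each token is within $O(h)$ of its load. We can also ensure either of the following.*

*(a) The remaining amount of each $u$ is at most $\ell_u+O(1/\varepsilon)$.*

*(b) If all amounts are 0 or 1, they stay so, and the remaining amount of each $u$ is at most $\big(\sqrt{\ell_u}+O(\sqrt{\log(1/\varepsilon)})\big)^2$.*

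*Proof.* For $m=M,M/2,\dots,2$, pair up the $m$ remaining bundles within each group and apply Theorem 2. Measure loads relative to the current group size. The load of a token changes by $O(h/m)$ in each round, and these changes sum to $O(h)$.

Use $\eta=\varepsilon/(C_0\sqrt m)$. For a large enough constant $C_0$, the losses of a bundle sum to at most $\varepsilon$.

In case (a), a round raises the load of $u$ by $O(1/(\eta m))=O(1/(\varepsilon\sqrt m))$. These increases sum to $O(1/\varepsilon)$.

In case (b), a round raises a load $\ell$ by $O(\sqrt{\ell\log(m/\varepsilon)/m})$. It therefore raises $\sqrt\ell$ by $O(\sqrt{\log(m/\varepsilon)/m})$. These increases sum to $O(\sqrt{\log(1/\varepsilon)})$. ∎

### 4.3 The Linking Algorithm

We use two standard ingredients.

**The configuration LP.** Fix $0<\varepsilon\le1/2$. Call $S\subseteq N(v)$ a *configuration* of $v$ if its traffic values, rounded down to multiples of $\varepsilon/l$, sum to at least $1-\varepsilon$. Every set that meets the target is a configuration, and every configuration has true traffic $w_v(S)\ge1-\varepsilon$. Consider

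$$\max\sum_{v,S}y_{vS}\quad\text{subject to}\quad\sum_Sy_{vS}\le1\ \ (v\in R),\qquad\sum_{v}\sum_{S\ni u}y_{vS}\le c_u\ \ (u\in L),\qquad y\ge0.$$

The configurations of $v$ are the paths through a knapsack dynamic program with $O(l^2/\varepsilon)$ states. The LP can thus be written with polynomially many flow variables, and path decomposition gives an optimal $y$ with polynomial support.

Let $k\ge\mathrm{OPT}$ be the integer part of the LP value. The *share* of $u$ in a configuration $S$ of $v$ is $w_{uv}/w_v(S)$.

**Flow rounding** (compare [13]). Suppose each edge has an amount $z_{uv}\in[0,1]$. We can find a subgraph of the support in which each $u$ has degree at most $\lceil\sum_vz_{uv}\rceil$, and each $v$ loses at most the largest weight of its edges in the support.

To see this, sort those edges of $v$ by decreasing weight. Require the number of edges chosen from each prefix to be at least the integer part of its total amount. With the degree bounds, these constraints come from two laminar families. They are therefore totally unimodular and have a 0/1 solution. Each prefix loses less than one unit, and summation by parts gives the claim.

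> **Algorithm 3: Linking.**
> 1. Solve the LP. Let $M$ be the least power of two that is at least the size of its support.
> 2. Give each $v\in R$ a group of $M$ bundles: $\lfloor My_{vS}\rfloor$ copies of each configuration $S$, with shares as weights, and empty bundles for the rest.
> 3. In each nonempty bundle, represent a link from $u$ of share above $\varepsilon$ by a token labeled $u$. Give the other links amount 1. Add a common token $\star$.
> 4. Apply Theorem 3(a). Install the links represented by tokens in the chosen bundles, and apply flow rounding to the amounts.
> 5. While fewer than $k$ pages are served, take an unserved page that has a configuration and install all of that configuration.

**Theorem 4.** *For $0<\varepsilon\le1/2$, the fraction $1-\varepsilon$ can be attained deterministically, in time polynomial in the input size and $1/\varepsilon$, with either of the following degree bounds for all $u\in L$:*

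*(a) $\deg_H(u)\le c_u+O(1/\varepsilon)$;*

*(b) $\deg_H(u)\le c_u+O\big(\sqrt{c_u\log(1/\varepsilon)}+\log(1/\varepsilon)\big)$.*

*Proof.* Each bundle in Algorithm 3 holds at most $1/\varepsilon+1$ tokens. The load of $u$ and the load of the token labeled $u$ sum to at most $c_u$. So after step 4 the degree of $u$ is at most $c_u+O(1/\varepsilon)$.

A page whose chosen bundle is nonempty loses a share of at most $\varepsilon$ to trimming, and at most $\varepsilon$ to flow rounding. Its traffic is at least $(1-2\varepsilon)(1-\varepsilon)\ge1-3\varepsilon$.

The token $\star$ has load at least $k-1$, so step 4 serves at least $k-O(1/\varepsilon)$ pages. At least $k$ pages have configurations, so step 5 can be completed. It runs $O(1/\varepsilon)$ times, and each run raises each degree in $L$ by at most one. Rescaling $\varepsilon$ proves (a).

For (b), give every link of a configuration amount 1, keep only the token $\star$, and use Theorem 3(b). No flow rounding is needed, and step 5 runs $O(1)$ times. ∎

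Theorem 4 says nothing when the number of extra links is below some constant. We fill this gap with the clustering argument of Bansal and Sviridenko [3].

**Theorem 5.** *There is an absolute constant $\beta_0>0$ such that the fraction $\beta_0$ can be attained with one extra link in deterministic polynomial time.*

*Proof.* Solve the LP with $\varepsilon=1/2$ and scale $y$ to have value exactly $k$. Let $\tau>0$ be a constant chosen below. Call a configuration *big* if it has a link of share above $\tau$, and designate one such link. Call the other configurations *small*.

Let $x_{uv}$ be the $y$-mass of the big configurations of $v$ with designated link $uv$. Add a virtual page $u_0$ with $x_{u_0v}=1-\sum_Sy_{vS}$. Put $b_u=\sum_vx_{uv}$, so that $b_{u_0}=r-k$. For $u\in L$, let $s_u$ be the mass of the small configurations containing $u$. Since $b_u+s_u\le c_u$,

$$\lceil b_u\rceil+\lceil s_u\rceil\le c_u+1.\tag{8}$$

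Split each $u$, including $u_0$, into $\lceil b_u\rceil$ slots, and divide its $x$-mass so that each slot carries at most 1. By shifting mass around cycles, make the support graph between slots and $R$ a forest without changing any vertex total.

Root each nontrivial tree at a page of $R$. At each slot that has children, keep a child edge of largest mass and delete the other child edges. Each deleted edge has mass at most $1/2$.

A resulting component with $p\ge1$ pages has $p-1$ slots of degree two, which connect its pages in a tree. Any $p-1$ of its pages can therefore be matched to these slots. If the component also has a slot of degree one, all $p$ pages can be matched.

Otherwise, call the component *deficient*. Only its top page can have lost an edge, so its pages have total $x$-mass at most $(p-1)+1/2$. Their small configurations thus have total mass at least $1/2$.

Form one group for each deficient component. Take $\lceil2My_{vS}\rceil$ copies of each of its small configurations, with $M$ as in Algorithm 3, and retain any $M$ of them. Use amounts 1, shares as weights, and no tokens. The load of $u$ is at most $2s_u+1$.

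Theorem 3(a), with $\varepsilon=1/2$, chooses bundles of remaining value at least $1/2$. The total amount of $u$ is at most $2s_u+C_1$ for an absolute constant $C_1$, and is zero if $s_u=0$. After we divide all amounts by $2+C_1$, the total at $u$ is at most $\lceil s_u\rceil$.

Set $\tau=1/(8+4C_1)$. Each chosen bundle now has value at least $2\tau$, and keeps at least $\tau$ after flow rounding. This serves one page in each deficient component.

Match all the other pages to slots and install the corresponding links. At most $r-k$ pages are matched to slots of $u_0$, and every other page gets traffic at least $\tau/2$. By (8), one extra link suffices. ∎

We can now state the main result.

**Theorem 6.** *There is an absolute constant $C$ such that, for arbitrary budgets, traffic values and targets and every integer $K\ge1$, the fraction $K/(K+C)$ can be attained with $K$ extra links in deterministic polynomial time.*

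*Proof.* If $K\ge r$, take all edges. Otherwise, let $C_2/\varepsilon$ bound the extra links in Theorem 4(a). For $K\ge2C_2$, take $\varepsilon=C_2/K$ and note that $1-C_2/K\ge K/(K+2C_2)$. For $K<2C_2$, use Theorem 5. The choice $C=2C_2/\beta_0$ covers both cases. ∎

When all links carry equal traffic, the extra links can be given back.

**Theorem 7.** *For every instance of the $(c,a)$-recommendation subgraph problem, a deterministic polynomial-time algorithm finds a subgraph with degree at most $c$ on $L$ in which at least $\mathrm{OPT}$ pages have in-degree at least $\lfloor(1-O(1/\sqrt c))a\rfloor$.*

*Proof.* Apply Theorem 6 with $K=\lceil\sqrt c\,\rceil$, and give each chosen link the amount $c/(c+K)$. Each $u$ has total amount at most $c$. Each served page has total amount at least

$$a\cdot\frac K{K+C}\cdot\frac c{c+K}=(1-O(1/\sqrt c))\,a.$$

Flow rounding gives each served page at least the integer part of its total. ∎

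## 5 Hardness Results

We now show that the rates in Theorems 6 and 7 are best possible. We start from the following gap version of three-dimensional matching.

**Theorem 8 (Petrank [17]).** *There are constants $\Delta$ and $\gamma_0>0$ with the following property. Given a family of triples on $3\nu$ elements, each element lying in at most $\Delta$ triples, it is NP-hard to distinguish the case that $\nu$ of the triples are disjoint (YES) from the case that at most $(1-\gamma_0)\nu$ are disjoint (NO).*

The reduction combines many copies of an instance so that their errors cannot cancel. Charikar, Newman and Nikolov [18] used this idea to prove hardness for discrepancy.

**Theorem 9.** *There are absolute constants $\kappa>0$ and $C'$ such that the following hold.*

*(a) For all fixed $c\ge1$ and $K\ge0$, there is an $a$ for which it is NP-hard to attain a fraction above $1-\kappa/\sqrt c+K/c$ in the $(c,a)$-problem with $K$ extra links.*

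*(b) For all fixed $K\ge1$ and $c\ge C'K^2$, it is NP-hard to attain a fraction above $1-1/(C'K)$ in the traffic problem with budgets $c$ and $K$ extra links.*

*Proof.* (a) Take an instance from Theorem 8. The pages of $L$ are the pairs $(e,I)$, where $e$ is an element and $I$ is a $c$-subset of $\{1,\dots,2c\}$. The pages of $R$ are the pairs $(T,j)$, where $T$ is a triple and $1\le j\le2c$. Join $(e,I)$ to $(T,j)$ when $e\in T$ and $j\in I$.

Every page of $R$ has degree $a=\frac32\binom{2c}c$, which we take as its target. Put $k=2c\nu$, so that $ka=lc$.

In the YES case, select the same perfect matching for each $j$. This fully serves $k$ pages using exactly $c$ links from each page of $L$. Hence $\mathrm{OPT}\ge k$.

In the NO case, let $\gamma=\gamma_0/(2+3\Delta)$. Every subfamily of triples covers at least a $\gamma$ fraction of the elements a number of times other than one. Otherwise, deleting the triples that contain such elements would leave more than $(1-\gamma_0)\nu$ disjoint triples.

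Select any $k$ pages of $R$. Let $1+z_e(j)$ be the number of selected pages $(T,j)$ with $e\in T$. Then $(e,I)$ has $c+S_{e,I}$ selected neighbors, where

$$S_{e,I}=\sum_{j\in I}z_e(j).$$

Since $ka=lc$, the average of $S_{e,I}$ over $L$ is zero.

At least a $\gamma/2$ fraction of the elements $e$ have $z_e(j)\ne0$ for at least a $\gamma/2$ fraction of the indices $j$. Fix such an $e$, choose $I$ uniformly, and write $S=S_{e,I}$. Let $\bar z$ and $\sigma^2$ be the mean and variance of the $2c$ integers $z_e(j)$. Then $\bar z^2+\sigma^2\ge\gamma/2$.

If $\bar z^2\ge\gamma/4$, then $\mathbb E|S|\ge c|\bar z|=\Omega(\sqrt c)$. Otherwise $\sigma^2\ge\gamma/4$, and $S_0=S-\mathbb ES$ satisfies

$$\mathbb ES_0^2=\frac{c^2\sigma^2}{2c-1}=\Omega(c),\qquad\mathbb ES_0^4=O(c^2).$$

The second bound uses $|z_e(j)|\le\Delta$ and Hoeffding's comparison [19]: a convex function of a sum sampled without replacement has expectation at most that for sampling with replacement. Hölder's inequality now gives

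$$2\,\mathbb E|S|\ge\mathbb E|S_0|\ge\frac{(\mathbb ES_0^2)^{3/2}}{(\mathbb ES_0^4)^{1/2}}=\Omega(\sqrt c).$$

So $|S_{e,I}|$ has average $\Omega(\sqrt c)$ over $L$. Since $S_{e,I}$ has average zero, its positive part has average at least $\kappa\sqrt c$ for an absolute $\kappa>0$. The selected pages therefore receive at most

$$\sum_{(e,I)}\min(c+S_{e,I},\,c+K)\le l(c-\kappa\sqrt c+K)=ka\Big(1-\frac\kappa{\sqrt c}+\frac Kc\Big)\tag{9}$$

links in total. Hence no $k$ pages can all exceed the stated fraction, and this distinguishes the two cases.

(b) Build the instance above with budget $c_0=C_3K^2$. Choose the integer constant $C_3$ large enough that both $K/c_0$ and $\Delta/a$ are at most $\kappa/(4\sqrt{c_0})$. This is possible because $a\ge2^{c_0}$.

For $c\ge c_0$, raise the budgets to $c$ and attach $c-c_0$ new private pages to each $u\in L$. A private page has target $a$ and a single edge, of traffic $a$. In the YES case, $\mathrm{OPT}\ge k+(c-c_0)l$.

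In the NO case, suppose that this many pages exceed the fraction $1-\kappa/(2\sqrt{c_0})$. At least $k$ of them are original pages. There are at most $\Delta k$ original pages, so at most $\Delta k$ private pages have no link.

The capacity these private pages leave unused adds at most $\Delta k$ to the bound (9) for $c_0$. Thus any $k$ original pages receive at most $ka(1-\kappa/(2\sqrt{c_0}))$ links, a contradiction. Since $\sqrt{c_0}=\sqrt{C_3}\,K$, the claim follows for large enough $C'$. ∎

## 6 Summary and Future Work

We have studied the traffic version of the recommendation subgraph problem on arbitrary inputs. With $K\ge1$ extra links per page, a polynomial-time algorithm serves as many pages as the optimum, each within a factor $1+O(1/K)$ of its target. When $c$ is at least a large constant times $K^2$, this rate is optimal unless $\mathrm P=\mathrm{NP}$. With equal traffic and no extra links, the optimal relative loss for the worst target is $\Theta(1/\sqrt c)$, apart from rounding to an integer.

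Three questions remain. For $c$ well below $K^2$, we have not proved a lower bound matching Theorem 4(b). The best constant in the $1/K$ rate is unknown, and ours is far too large for the budgets reported in [1]. Finally, our algorithm solves a linear program and many eigenvalue problems. A near-linear-time algorithm with a similar guarantee would be needed at the scale that motivated [1].
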